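\documentclass{easychair}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\AAs}{\mathsf{AA}^{*}}
\newcommand{\ES}{\mathsf{EXPSPACE}}
\newcommand{\LL}{\mathcal{L}}

\title{Combinatory Array Logic with Sums\\ over Automatic Element Sorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{Array Logic with Sums over Automatic Element Sorts}

\begin{document}
\maketitle

\begin{abstract}
We prove that combinatory array logic with sums and cardinalities is $\ES$-complete when its elements are natural numbers constrained by quantifier-free linear arithmetic and by arbitrary finite automata on their binary digits. As in the Presburger case, the formulas describing the elements may not mention scalar variables. The core is an algorithm deciding whether one automatic subset of $\N^d$ meets the additive monoid generated by another, although this monoid need not be automatic. Decidability extends to existential formulas with nested, unnegated stars, where depth $k$ is $k$-$\ES$-hard. If the automata are replaced by the function $2^x$, the element theory is still decidable but the array logic is not.
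\end{abstract}

\section{Introduction}

A useful feature of array theories in satisfiability modulo theories (SMT) is that they are parametric in the sort of the elements. Combinatory array logic \cite{dMB}, which applies element operations pointwise, can be placed on top of any decidable element theory. This remains true when one counts the indices that satisfy a property \cite{RK22}, for the reason identified by Feferman and Vaught \cite{FV}: it is enough to know which combinations of properties some element realises.

Sums are different, because they depend on the values themselves. Raya \cite{Raya} added them for elements described in Presburger arithmetic and left the support of different element sorts open. His procedure reduces arrays to linear arithmetic with stars \cite{PK}, where $S^*$ is the set of finite sums of vectors from $S$. Related work treats ordered indices \cite{RK24}, constant arrays \cite{HR} and nested stars \cite{HZ}. The procedures for stars rest on the fact that the star of a semilinear set is semilinear, so that sums can be eliminated in favour of the element theory.

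No such elimination is available once the elements have bit-level structure. Consider an array of $k$ memory blocks whose sizes are powers of two and add up to $x$. The possible pairs $(k,x)$ form the set
\begin{equation}\label{eq:pop}
\{(1,2^i)\mid i\in\N\}^*=\{(k,x)\mid \mathrm{pop}(x)\le k\le x\},
\end{equation}
where $\mathrm{pop}(x)$ counts the binary ones of $x$. A finite automaton recognises the generators. None recognises their star, since the least $x\ge k$ with $(k,x)$ outside it is $2^{k+1}-1$, whereas automatic functions grow at most linearly.

We show that sums are nevertheless decidable over every element sort described by automata on binary digits, and that the array logic is $\ES$-complete (Theorem~\ref{thm:main}). We keep the restriction of \cite{Raya} that the formulas describing the elements share no scalar variables with the rest. Decidability persists with linear real arithmetic and disjoint decidable sorts (Corollary~\ref{cor:sorts}). It also holds for nested, unnegated stars, where the complexity is not elementary (Theorem~\ref{thm:nested}). Some hypothesis on the elements is needed: sums over the decidable theory of addition and $2^x$ are undecidable (Theorem~\ref{thm:exp}). So the transfer of decidability that holds for cardinalities fails for sums.

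Our starting point is the theorem of Finkel and Leroux \cite{FL} that the closed convex hull of an automatic set is a polyhedron. Bell, Hare and Shallit \cite{BHS} study sums from automatic sets in dimension one, where every star is ultimately periodic. We know of no earlier decision procedure in arbitrary dimension. The new step is a comparison of two scales. A lattice point with $n$ digits belongs to $S^*$ as soon as its distance from the boundary of the cone of $S$ exceeds a suitable multiple of $n$. On the other hand, an automaton that accepts a lattice point at distance at least $M$ accepts one with $\log M+O(1)$ digits. Points near the boundary are treated in a lower dimension, in the manner of decomposition algorithms for vector addition systems \cite{LS}.

\section{Automatic sets}

We write $\norm{x}$ for the maximum norm, $\log$ for the binary logarithm and $\dim S$ for the dimension of the linear span of $S$. The \textbf{star} of $S\subseteq\N^d$ is
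\[
S^*=\{s_1+\dots+s_N\mid N\ge0,\ s_i\in S\}.
\]

A word $w$ over $\{0,1\}^d$, read with the most significant digit first, has a \textbf{value} $[w]\in\N^d$. Automata are nondeterministic and may have several initial states. An automaton \textbf{recognises} $S$ if it accepts exactly the words with value in $S$. Such a set is \textbf{automatic}.

We use the standard constructions \cite{BHMV,WB}. Unions add the numbers of states and intersections multiply them. Projection needs no new states: erase the tracks, then make initial every state that is reached from an initial state by zero letters. A constraint $\sum a_ix_i\le c$ or $\sum a_ix_i=c$ needs $O(1+|c|+\sum|a_i|)$ states.

An \textbf{element atom} is a linear inequality with integer coefficients written in binary, or an expression $\mathcal A(x_1,\dots,x_r)$ where $\mathcal A$ is an automaton given in the formula. The latter says that $\mathcal A$ accepts some word of value $(x_1,\dots,x_r)$. Variables range over $\N$. An \textbf{element formula} is a Boolean combination of element atoms. If it has size $n$, then the set it defines, and every projection of that set, is recognised by an automaton with $2^{n^{O(1)}}$ states that is computable in exponential time.

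Bitwise conjunction $z=x\band y$ is an element atom. So is any relation of a sort that can be coded by automata. Examples are signed integers coded as pairs, finite subsets of $\N$ with the Boolean operations, and strings with regular constraints and the prefix order.

\section{Array theories}

\begin{definition}\label{def:arrays}
The theory of automatic arrays with sums consists of the formulas
\[
F\land\bigwedge_{i=1}^k S_i=\{n\in I\mid\varphi_i(\overline c(n))\}\land
\bigwedge_{j=1}^r\sigma_j=\sum\llparenthesis\, c_j(n)\mid\psi_j(\overline c(n))\,\rrparenthesis .
\]
Here $\overline c$ is a tuple of arrays that includes each $c_j$, and $\varphi_i,\psi_j$ are element formulas whose only variables are the entries $\overline c(n)$. The formula $F$ is a Boolean combination of
\begin{itemize}
\item equalities between index variables;
\item element atoms applied to scalar variables, sums $\sigma_j$ and reads $c(i)$;
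\item atoms $\mathrm{fin}(E)$ and $|E|=x$, where $E$ is a Boolean set term over $I,S_1,\dots,S_k$ and $x$ is a scalar variable or a numeral.
\end{itemize}
\end{definition}

A model chooses a set $I$, arrays $I\to\N$ and values for the variables. The sum $\sigma_j$ adds $c_j(n)$ over the indices satisfying $\psi_j$, and must have finitely many nonzero addends. The atom $\mathrm{fin}(E)$ says that $E$ is finite, and $|E|=x$ is false when $E$ is infinite.

The shape of these formulas comes from \cite[Definition~5]{Raya}. A pointwise constraint is written $|S_i^c|=0$. A write $b=a\langle i\triangleleft v\rangle$ says that $b(i)=v$ and that $\{n\mid a(n)\ne b(n)\}$ has zero or one elements, according to whether $a(i)=v$. Constant arrays must have numerals as values, since scalar variables inside $\varphi_i$ and $\psi_j$ already cause undecidability over Presburger arithmetic \cite[Corollary~6]{Raya}. We take $\varphi_i,\psi_j$ quantifier-free for the complexity bound only: quantified formulas can be compiled into automata.

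\begin{theorem}\label{thm:main}
Satisfiability in the theory of automatic arrays with sums is $\ES$-complete. It is $\ES$-hard even if the only nonlinear element atom is $z=x\band y$.
\end{theorem}

The addends of a sum may themselves be described by sums. The following language allows this. Its Presburger counterpart is $\mathsf{NEXP}$-complete, and is in $\mathsf{NP}$ at each fixed depth \cite{HZ}.

\begin{definition}
The formulas of automatic arithmetic with stars, $\AAs$, are given by
\[
\Phi::=\varphi\ \mid\ \Phi\land\Phi\ \mid\ \Phi\lor\Phi\ \mid\ \exists x.\Phi\ \mid\ \overline y\in\{\overline z\mid\Phi(\overline z)\}^*,
\]
where $\varphi$ is an element formula and the formula under a star has no free variables besides $\overline z$. The depth of a formula is its nesting depth of stars.
\end{definition}

\begin{theorem}\label{thm:nested}
Satisfiability of $\AAs$ is decidable. For each $k\ge1$ it is $k$-$\ES$-hard on formulas of depth $k$.
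\end{theorem}

\section{Decision Procedure}

\textbf{Elimination of the Arrays.} The first step follows \cite{PK,Raya}. Appendix~\ref{app:arrays} gives the details for our syntax.

\begin{proposition}\label{prop:arrays}
\begin{enumerate}
\item[(a)] A nondeterministic polynomial-time procedure maps a formula of Definition~\ref{def:arrays} to existentially quantified element formulas defining sets $S,T\subseteq\N^d$. The input is satisfiable if and only if $T\cap S^*\ne\emptyset$ on some branch.
\item[(b)] An $\AAs$ formula of depth one translates in polynomial time into an equisatisfiable formula of Definition~\ref{def:arrays}.
\end{enumerate}
Both translations work for any choice of element atoms that includes the linear inequalities.
\end{proposition}

\textbf{Approximation of the Star Operator.} We cannot compute an automaton for $S^*$, so we work with a finite summary of $S$.

\begin{definition}
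A frame of $S\subseteq\N^d$ is a tuple $(B,P,K,e)$ of finite sets $B\subseteq S$ and $P\subseteq\N^d\cap(B-B)$ and integers $K,e\ge1$ such that
\begin{enumerate}
\item[(F1)] $S\subseteq B+P^*$;
\item[(F2)] for all $p\in P$ and all integers $n\ge1$ and $0\le\mu<2^n$, some $s\in S^*$ satisfies $\norm{s-\mu p}\le Kn^e$.
\end{enumerate}
\end{definition}

A frame decides emptiness, since $S=\emptyset$ if and only if $B=\emptyset$. Projecting a frame gives a frame of the projection. For a finite union, take the unions of the sets $B$ and $P$ and the maxima of $K$ and $e$.

\begin{lemma}[Frames of automatic sets]\label{lem:frame}
Let $S$ be recognised by an automaton with at most $m$ states. Let $B=\{x\in S\mid\norm x<4^m\}$. Let $P$ consist of the vectors $[uvz]-[uz]$ such that $|uv|\le m$, $|z|<m$, and the nonempty word $v$ labels a loop in an accepting run on $uvz$.
\begin{enumerate}
\item[(a)] $P\subseteq\N^d\cap(B-B)$ and $S\subseteq B+P^*$.
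\item[(b)] For $p\in P$, $n\ge1$ and $0\le\mu<2^n$ there are $b\in B$, $L\le2^mn$ and $x_1,\dots,x_L\in S$ with $\norm{x_i}<2^{2m+n}$ and $\sum_i x_i=Lb+\mu p$.
\end{enumerate}
In particular, $(B,P,8^m,1)$ is a frame of $S$.
\end{lemma}

\begin{proof}
Take $u,v,z$ as in the statement. Put $Q=2^{|v|}$ and $\rho_i=1+Q+\dots+Q^{i-1}$. Then
\[
p=[uvz]-[uz]=2^{|z|}\bigl([v]+(Q-1)[u]\bigr),\qquad [uv^iz]=[uz]+\rho_i\,p .
\]
This proves the first inclusion of (a). For the second, use induction on the length of an accepted word $w$. If $|w|<m$, then $[w]\in B$. Otherwise $w=uvz'$, where $v$ labels a loop and $|uv|\le m$. Let $z$ be a shortest word leading from the state of the loop to a final state. Then $[w]=[uz']+2^{|z'|-|z|}p$ with $p\in P$, and $uz'$ is a shorter accepted word.

For (b), note that $\rho_1=1$, $\rho_{i+1}=Q\rho_i+1$ and $\mu<\rho_{n+1}$. The greedy algorithm therefore gives $\mu=\sum_{i=1}^na_i\rho_i$ with $0\le a_i\le Q$. Take $b=[uz]$ and $a_i$ copies of $[uv^iz]$. Each has norm less than $4^m(1+\mu)$.
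\end{proof}

Part (a) is in substance the argument of \cite{FL}. Part (b) adds that moving far in a limit direction costs only logarithmically many addends.

We attach the following data to any frame. Let $\Lambda$ be the group generated by $B$, let $C$ be the real cone generated by $B\cup P$, and let $R\ge2$ be an integer bound on the norms in $B$, hence also in $P$. Put
\[
\Gamma=\Lambda\cap C,\qquad g=\sum_{b\in B}b,\qquad \Delta=(dR)^d,\qquad H=3d\Delta^2R(R+K).
\]
By (F1), $S^*\subseteq\Gamma$. Let $\LL$ be the finite set of linear forms with integer coefficients in $[-\Delta,\Delta]$ that are nonnegative on $B\cup P$ and positive at $g$. Each $\ell\in\LL$ is nonnegative on $S$, and $\dim(S\cap\ker\ell)<\dim S$.

\begin{lemma}[Interior and boundary]\label{lem:sat}
Let $S$ have a frame with the above data, and let $M\in\N$ and $n\ge1$.
\begin{enumerate}
\item[(a)] If $x\in Mg+\Gamma$, $\norm x<2^n$ and $M\ge Hn^e$, then $x\in S^*$.
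\item[(b)] If $x\in S^*\setminus(Mg+\Gamma)$, then for some $\ell\in\LL$ the vector $x$ is the sum of an element of $(S\cap\ker\ell)^*$ and fewer than $M\ell(g)$ elements of $S$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sat}. For finite $S$, Khovanskii \cite{Kh} showed that a whole translate of $\Gamma$ lies in $S^*$. This fails for the set~\eqref{eq:pop}, so the dependence on $n$ cannot be removed.

\textbf{Elimination of the Star Operator.} Let $S$ and $T$ be recognised with $m$ and $t$ states. At the cost of one state we may assume $0\in S$. Put
\[
T_N=\{y\in\N^d\mid y+s_1+\dots+s_N\in T\text{ for some }s_1,\dots,s_N\in S\}.
\]
The next lemma is proved in Appendix~\ref{app:space}. Part (a) prevents an exponential blow-up at each drop in dimension.

\begin{lemma}\label{lem:aut}
\begin{enumerate}
\item[(a)] If an integer linear form $\ell$ is nonnegative on $S$, then $S\cap\ker\ell$ is recognised by an automaton with at most $m$ states, computable in polynomial space.
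\item[(b)] $T_N$ is recognised with $t(N+1)^{m+d}$ states.
\item[(c)] For any frame, $\{(x,h)\in\N^{d+1}\mid x\in hg+\Gamma\}$ is recognised by a computable automaton with at most $(dR)^{cd^2}$ states, where $c$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{figure}[ht]
\fbox{\parbox{.95\textwidth}{
On input automata for $S$ and $T$, with $0\in S$:
\begin{enumerate}
\item Set $U:=S$ and $N:=0$.
\item Let $g,\Gamma,H,\LL$ belong to the frame of $U$ from Lemma~\ref{lem:frame}, with $R=4^m$. Set
\[\tau:=t(N+1)^{m+d}(dR)^{cd^2},\qquad M:=(4H\tau)^2.\]
\item Nondeterministically do one of the following.
\begin{enumerate}
\item Accept if $T_N\cap(Mg+\Gamma)\neq\emptyset$, and reject otherwise.
\item Choose $\ell\in\LL$, rejecting if there is none. Set $U:=U\cap\ker\ell$ and $N:=N+M\ell(g)$, and go to step 2.
\end{enumerate}
\end{enumerate}}}
\caption{Procedure for $T\cap S^*\ne\emptyset$.}\label{fig:proc}
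\end{figure}

\begin{theorem}\label{thm:core}
Given automata with $m$ and $t$ states recognising $S,T\subseteq\N^d$, one can decide whether $T\cap S^*\ne\emptyset$ in space $(2md)^{O(d)}\,t^{O(1)}$.
\end{theorem}

\begin{proof}
We use the procedure of Figure~\ref{fig:proc}. By Lemma~\ref{lem:aut}(a), $U$ is always recognised with at most $m$ states. Its dimension drops in step 3(b), so there are at most $d+1$ rounds.

Suppose the procedure accepts. The relation $\{(y,h)\mid y\in T_N\cap(hg+\Gamma)\}$ is recognised with at most $\tau$ states and contains a pair with $h=M$. Take a shortest accepted word whose last track has value $M$, and let $(y,M)$ be its value. No state repeats before the leading one of $M$ is read, since deleting such a loop would preserve $M$. The length $n$ of the word is thus at most $\tau+\log M+1\le9H\tau$, so $M\ge Hn$. Lemma~\ref{lem:sat}(a) gives $y\in U^*\subseteq S^*$. Since $y\in T_N$, we get $T\cap S^*\ne\emptyset$.

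Conversely, suppose $T\cap S^*\ne\emptyset$. We maintain the invariant that some $y$ lies in $T_N\cap U^*$. If $y\in Mg+\Gamma$, step 3(a) accepts. Otherwise Lemma~\ref{lem:sat}(b) supplies $\ell\in\LL$ and $y'\in(U\cap\ker\ell)^*$ such that $y-y'$ is a sum of fewer than $M\ell(g)$ elements of $S$. As $0\in S$, we have $y'\in T_{N+M\ell(g)}$, so step 3(b) with this $\ell$ preserves the invariant. Hence some branch accepts.

The space bound is checked in Appendix~\ref{app:space}.
\end{proof}

For an array formula of size $n$, Proposition~\ref{prop:arrays} gives $m,t\le2^{n^{O(1)}}$ and $d\le n^{O(1)}$. This proves the upper bound of Theorem~\ref{thm:main}. Further sorts can now be added (Appendix~\ref{app:arrays}).

\begin{corollary}\label{cor:sorts}
Satisfiability remains decidable if Definition~\ref{def:arrays} is extended by both of the following:
\begin{itemize}
\item a sort of reals, with sums of real arrays and linear atoms that mix reals and naturals;
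\item further sorts, without sums, that share no atom with the numeric sorts and form a structure with a decidable existential theory.
\end{itemize}
\end{corollary}

\textbf{Elimination of Nested Stars.} Lemma~\ref{lem:sat} needs a frame of $S$, not an automaton. Unlike automata, frames survive the star operator.

\begin{proposition}\label{prop:nested}
A frame of the set defined by an $\AAs$ formula can be computed from the formula.
\end{proposition}

Appendix~\ref{app:nested} contains the proof. The decidability claim of Theorem~\ref{thm:nested} follows by testing whether $B$ is empty.

\section{Lower Bounds}

Each star buys an exponentially longer shift. For $n\ge2$ put $W_0=n$ and $W_{k+1}=W_k2^{W_k-1}$, so that $W_{k+1}\ge2^{W_k}$.

\begin{lemma}\label{lem:shift}
For fixed $k$, the relation $y=2^{W_k}x$ is defined by an $\AAs$ formula of depth $k$ that uses only linear atoms and $\band$, and is computable in time polynomial in $n$.
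\end{lemma}

\begin{proof}
For $k=0$ the relation is linear. Suppose multiplication by $\beta=2^{W_k}$ has been defined. A number $p$ is a power of two if and only if $p>0$ and $p\band(p-1)=0$. Let $\Theta(p,p')$ say that $p<p'$ are powers of two and that there are $U$ and $X<p'$ with
\begin{gather*}
\beta U-U=p'-p,\qquad X\band(p-1)=0,\qquad X\band(\beta U/2)=0,\\
\beta X+\beta U=X+\beta p'/2 .
\end{gather*}
This uses three multiplications by $\beta$. Since $\beta-1$ divides $2^j-1$ only when $W_k$ divides $j$, the first equation says that $p'=p\beta^L$ and $U=p\sum_{i<L}\beta^i$ for some $L\ge1$. The next two say that $X=p\sum_{i<L}c_i\beta^i$ with $0\le c_i<\beta/2$. Comparing digits in base $\beta$, the last says that $c_0=0$, $c_{i+1}=c_i+1$ for $i<L-1$, and $c_{L-1}+1=\beta/2$. This is possible exactly when $L=\beta/2$.

Thus $\Theta$ defines $\{(2^i,2^{W_{k+1}}2^i)\mid i\in\N\}$. The star of this set is $\{(x,2^{W_{k+1}}x)\mid x\in\N\}$.
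\end{proof}

A shift by $W$ compares consecutive configurations of a Turing machine that runs in space $W$. Appendix~\ref{app:hard} gives this encoding and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:nested}.

The decision procedure relied on the cone $C$ being polyhedral. A curved cone can define multiplication. The first-order theory of $(\N,+,\le,2^x)$ is decidable \cite{Sem} and its existential fragment is in $\mathsf{NP}$ \cite{CMS}, yet sums over it are undecidable.

\begin{theorem}\label{thm:exp}
If the element atoms of Definition~\ref{def:arrays} are the linear inequalities and $y=2^x$, then satisfiability is undecidable.
\end{theorem}

\begin{proof}
Let $G=\{(1,x,2^x)\mid x\in\N\}$. By Jensen's inequality, $(N,X,N2^u)\in G^*$ implies $X\le Nu$. Moreover $(N,Nu,N2^u)\in G^*$. Hence $X=Nu$ is equivalent to
\begin{align*}
\exists u',X',v.\ \ &u+u'=2^v\ \land\ X+X'=N2^v\\
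&\land\ (N,X,N2^u)\in G^*\ \land\ (N,X',N2^{u'})\in G^*,
\end{align*}
because the inequalities $X\le Nu$ and $X'\le Nu'$ must add up to an equality.

The only products in this formula have the form $N2^w$. When $N=2^a$ they are the terms $2^{a+w}$, so the formula defines $X=2^au$. With that relation we can express $N2^w$ for arbitrary $N$, and a second use of the formula defines $X=Nu$. No stars are nested. By Proposition~\ref{prop:arrays}(b), Hilbert's tenth problem \cite{Mat} reduces to satisfiability.
\end{proof}

That products $u2^a$ suffice to define multiplication was known \cite{BS}. The point here is that sums define these products without a shared variable.

\section{Conclusion}

Sums can be added to combinatory array logic even when the element theory cannot express them. This works for all sorts described by automata on binary digits, in exponential space, but not for all decidable sorts. We have not determined the exact complexity of $\AAs$ at depth two or more. We also leave open whether automata on the infinite binary expansions of real elements can be supported.

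\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Elimination of arrays and of further sorts}\label{app:arrays}

\begin{proof}[Proof of Proposition~\ref{prop:arrays}]
(a) Guess which index variables are equal and identify them, leaving distinct indices $i_1,\dots,i_s$. Each set term $E_j$ in $F$ is described by a Boolean combination $\beta_j$ of the $\varphi_i$. Guess the set $J$ of those $j$ for which $E_j$ is finite. Define the contribution of a tuple of entries $\overline a$ as
\[
\kappa(\overline a)=\Bigl(\bigl(\mathrm{ite}(\psi_j(\overline a),a_j,0)\bigr)_{j\le r},\ \bigl(\mathrm{ite}(\beta_j(\overline a),1,0)\bigr)_{j\in J}\Bigr),
\]
where $a_j$ is the entry of $c_j$ and $\mathrm{ite}$ is if-then-else. Let $S$ be the range of $\kappa$.

Obtain $F'$ from $F$ by evaluating the index equalities and the atoms $\mathrm{fin}(E_j)$ as guessed, and by replacing $\overline c(i_l)$ with fresh variables $\overline a_l$. Also replace $|E_j|=x$ with $k_j=x$ for a fresh $k_j$ if $j\in J$, and with false otherwise. Let $T$ be the set of $y$ for which the following formula is satisfiable:
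\[
F'\ \land\ (\overline\sigma,\overline k)=y+\sum_{l=1}^s\kappa(\overline a_l)\ \land\ \bigwedge_{j\notin J}\bigl(\beta_j(\overline f_j)\land\kappa(\overline f_j)=0\bigr).
\]

In a model that matches the guesses, all but finitely many indices contribute zero. So each infinite $E_j$ supplies a tuple $\overline f_j$, and the total contribution of the indices other than $i_1,\dots,i_s$ lies in $T\cap S^*$. Conversely, let $y\in T\cap S^*$. Build a model with the indices $i_l$, one index for each addend of $y$, and infinitely many indices holding $\overline f_j$ for each $j\notin J$.

(b) Write each star atom as $\overline y\in\{\overline z\mid\exists\overline u.\varphi(\overline z,\overline u)\}^*$. Introduce fresh arrays for $\overline z,\overline u$ and the sums $\sigma_j=\sum\llparenthesis z_j(n)\mid\varphi(\overline z(n),\overline u(n))\rrparenthesis$. The possible values of $\overline\sigma$ are exactly the members of the star, since unused indices can hold zeros. As the atom occurs positively, it can be replaced by $\overline y=\overline\sigma$.
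\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sorts}]
Apply translation (a) unchanged and put the formulas for $S$ and $T$ in disjunctive normal form. In each disjunct, the variables of the non-numeric sorts are existentially quantified and occur in literals of their own. We decide these parts and remove them.

For the reals we use the idea of \cite{PKreal}. Write each real variable in the formula for $S$ as $z^+-z^-+f$, with $z^\pm\in\N$ and $0\le f<1$. A linear atom becomes $\ell(\overline z)+\lceil\ell'(\overline f)\rceil\le c$, and the ceiling takes finitely many values. Hence $S$ is a linear image of a finite union of products $A\times\Pi$, where $A$ is automatic and $\Pi$ is given by a conjunction of strict and non-strict linear inequalities.

Stars commute with linear images and turn unions into sums. Since $\Pi$ is convex, $(a,f)$ is a sum of $N\ge1$ members of $A\times\Pi$ if and only if $(N,a)\in(\{1\}\times A)^*$ and $f/N\in\Pi$. The last condition is linear in $(N,f)$, and $N=0$ is a separate disjunct. All real variables now lie outside the stars, and Fourier--Motzkin elimination leaves an $\AAs$ formula of depth one.
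\end{proof}

\subsection{Interior and boundary}\label{app:sat}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Let $V$ be the span of $B$. If $V=\{0\}$, then $S^*=\Gamma=\{0\}$ and $g=0$, so both claims are trivial. Otherwise choose a basis $B_0\subseteq B$ of $V$, and $\dim V$ coordinates on which $B_0$ has nonzero determinant. Projection to these coordinates is injective on $V$. Every minor formed from vectors of $B\cup P$ is at most $\Delta$ in absolute value.

We first show that
\begin{equation}\label{eq:coef}
\text{each }\varepsilon\in\Lambda\text{ equals }\textstyle\sum_{b\in B}a_b\,b\text{ with integers }|a_b|\le3\Delta^2R\norm\varepsilon .
\end{equation}
Assume $\varepsilon\ne0$. The group $\Lambda_0$ generated by $B_0$ has index at most $\Delta$ in $\Lambda$. Every element of the finite group $\Lambda/\Lambda_0$ is therefore a sum of fewer than $\Delta$ of its generators. So $\varepsilon=\varepsilon_1+\varepsilon_0$, where $\varepsilon_1$ is a sum of fewer than $\Delta$ members of $B$ and $\varepsilon_0\in\Lambda_0$. By Cramer's rule, the coefficients of $\varepsilon_0$ in $B_0$ are at most $\Delta\norm{\varepsilon_0}\le\Delta(\norm\varepsilon+\Delta R)$ in absolute value. This proves~\eqref{eq:coef}.

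(a) By Carath\'eodory's theorem, $x-Mg=\sum_j\lambda_jv_j$ with at most $d$ nonzero vectors $v_j\in B\cup P$ and reals $\lambda_j\ge0$. The vectors $g$ and $v_j$ lie in $\N^d$, so $\lambda_j\le\norm x<2^n$. Choose $s_j\in S^*$ within distance $Kn^e$ of $\lfloor\lambda_j\rfloor v_j$. This is trivial for $v_j\in B$, and is (F2) for $v_j\in P$. Then $\varepsilon=x-Mg-\sum_js_j$ lies in $\Lambda$ and has norm at most $d(R+K)n^e$. The coefficients given by~\eqref{eq:coef} satisfy $|a_b|\le Hn^e\le M$. Hence
\[
x=\sum_js_j+\sum_{b\in B}(M+a_b)\,b\ \in\ S^* .
\]

(b) The vector $x-Mg$ lies in $\Lambda$, so it lies outside $C$. In the chosen coordinates $C$ is full-dimensional, and its facets are given by forms whose coefficients are, up to sign, minors of its generators. One such form $\ell$ is nonnegative on $C$ and has $\ell(x)<M\ell(g)$. Since $\ell(x)\ge0$, we get $\ell(g)>0$, so $\ell\in\LL$. Write $x$ as a sum of elements of $S$. Each addend outside $\ker\ell$ contributes at least $1$ to $\ell(x)$, so there are fewer than $M\ell(g)$ of them.
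\end{proof}

\subsection{$\ES$ membership}\label{app:space}

\begin{proof}[Proof of Lemma~\ref{lem:aut}]
(a) Call an accepting run on $w$ tight if $\ell([w])=0$. Suppose a tight run on $uz$ is in state $s$ after $u$. If $u'$ also leads from an initial state to $s$, then $u'z$ is accepted, and so
\[
0\le\ell([u'z])=2^{|z|}\bigl(\ell([u'])-\ell([u])\bigr).
\]
Thus $\ell([u])$ is the minimum over all words leading to $s$. In particular, along a tight run the state determines this number. Since $\ell([u\delta])=2\ell([u])+\ell(\delta)$ for each letter $\delta$, deleting loops from the run on $u$ does not change it. Therefore $\ell([u])=a(s)$, where $a(s)$ is the minimum over the words of length less than $m$ leading to $s$.

Compute $a$ on the reachable states. Keep the transitions $(s,\delta,s')$ with $a(s')=2a(s)+\ell(\delta)$, and let a state remain initial or final only if $a(s)=0$. Every tight run survives, and every surviving accepting run is tight.

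(b) While reading $y$, guess the digits of $s_1,\dots,s_N$ and of $y+\sum_is_i$. It suffices to store a state of the automaton for $T$, a carry vector in $\{0,\dots,N\}^d$, and the number of addends in each of the $m$ states of the automaton for $S$.

(c) By Carath\'eodory's theorem and rounding down, $\Gamma$ is the union of the sets $f+G^*$, where $G\subseteq B\cup P$, $|G|\le d$, $f\in\Gamma$ and $\norm f\le dR$. There are $(dR)^{O(d^2)}$ pairs $(f,G)$. For each pair,
\begin{equation}\label{eq:lin}
x=hg+f+\sum_{v\in G}\lambda_v\,v
\end{equation}
is a system of $d$ linear equations in $x$, $h$ and the $\lambda_v$. Since $\norm g\le R(R+1)^d$, each equation needs $(dR)^{O(d)}$ states. Take the product, project away the $\lambda_v$, and take the union over all pairs.
\end{proof}

\begin{proof}[Proof of the space bound in Theorem~\ref{thm:core}]
The numbers $H$, $\ell(g)$ and $(dR)^{cd^2}$ have $(2md)^{O(1)}$ bits. So if a round changes $N$ to $N'$, then
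\[
\log(N'+2)\le(2md)^{O(1)}\bigl(\log t+\log(N+2)\bigr).
\]
As there are at most $d+1$ rounds, $N$, $\tau$ and $M$ always have $(2md)^{O(d)}\log(2t)$ bits.

The sets $B$, $P$ and $\LL$ are never stored. We enumerate $B$ and $P$ from their definitions in order to compute $g$ and to check a guessed $\ell$. In step 3(a) we guess a pair $(f,G)$ as in the preceding proof. We verify $f\in\Lambda$ by guessing the coefficients in~\eqref{eq:coef} one at a time while enumerating $B$. We verify $f\in C$ by guessing at most $d$ independent generators and solving a linear system.

We then guess, letter by letter, a common accepting run of the automaton for $T_N$ and of the automata for~\eqref{eq:lin} with $h=M$. All tracks are padded to a common length, so the initial states need no adjustment. Only the current states are stored, with counts and carries in binary. In each step we guess how many addends take each of the at most $2^dm^2$ transitions of the automaton for $S$. All this fits in nondeterministic space $(2md)^{O(d)}t^{O(1)}$, and Savitch's theorem gives a deterministic bound of the same form.
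\end{proof}

\subsection{Elimination of nested stars}\label{app:nested}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
A \textbf{system} is a description
\[
X=\{x\in A\mid \pi_j(x)\in S_j^*\text{ for }j=1,\dots,r\},
\]
where $A$ is automatic, $\pi_j$ selects coordinates and $S_j$ is given by a formula of depth $k_j$. By disjunctive normal form, a formula of depth $k$ defines a finite union of projections of systems with all $k_j<k$. It therefore suffices to compute frames of systems.

The \textbf{rank} of a system is the multiset of the pairs $(k_j,\dim S_j)$. Order pairs lexicographically and ranks by the multiset ordering, which is well founded \cite{DM}. We use recursion on the rank. If $r=0$, Lemma~\ref{lem:frame} applies. Otherwise each $S_j$ is a finite union of projections of systems of smaller rank, so we can compute a frame of it. Let $g_j,\Gamma_j,\LL_j$ be the attached data, and let $H$ and $e$ be the maxima of the corresponding constants. By Lemma~\ref{lem:aut}(c), we can compute an automaton, say with $t$ states, for
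\[
Z=\{(x,h)\mid x\in A\text{ and }\pi_j(x)\in hg_j+\Gamma_j\text{ for all }j\}.
\]
By Lemma~\ref{lem:sat}(a), for $n\ge1$,
\begin{equation}\label{eq:in}
(x,h)\in Z,\quad\norm x<2^n,\quad h\ge Hn^e\quad\Longrightarrow\quad x\in X.
\end{equation}

Choose $a\ge t$ such that $2^a\ge H(2t(a+2))^e$, and put $M=2^a$ and $m=t(a+2)$. The language $0^*10^a$ needs $a+2$ states, so
\[
Y=\{x\mid(x,M)\in Z\}
\]
is recognised with $m$ states. We cover $X\cap Y$ and $X\setminus Y$ separately.

\medskip\noindent\emph{The interior.} Let $B$ and $P$ be given by Lemma~\ref{lem:frame} for $Y$. Then $X\cap Y\subseteq B+P^*$, and $B\subseteq X$ by~\eqref{eq:in} with $n=2m$. The set $Y$ need not be contained in $X$, so we must still prove (F2) with respect to $X$. We do so by rescaling elements of $Y$ until they fall into $X$.

Let $x\in Y$ and let $J\in\N$ be a multiple of $t!$. Take an accepted word of value $(x,M)$. Since $a\ge t$, its last $t$ letters are zero on the track of $M$. The run has a loop within these letters. Repeat the loop so that the word grows by $J$ letters. This gives a vector $x'$ with
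\begin{equation}\label{eq:scale}
(x',2^JM)\in Z\qquad\text{and}\qquad\lfloor x'/2^{t+J}\rfloor=\lfloor x/2^t\rfloor\ \text{ componentwise.}
\end{equation}
In particular $\norm{x'-2^Jx}<2^{t+J}$.

Compute $J_0\in\N$ with $2^{J_0}\ge H(2m+1+e+t!+J_0)^e$. Let $p\in P$, $n\ge1$ and $0\le\mu<2^n$. Let $J$ be the least multiple of $t!$ with $J\ge J_0+e\log n$. Then $2m+n+J\le n(2m+1+e+t!+J_0)$, and so
\begin{equation}\label{eq:J}
H(2m+n+J)^e\le2^J\le2^{J_0+t!}\,n^e .
\end{equation}
Apply Lemma~\ref{lem:frame}(b) to $\nu=\lfloor\mu/2^J\rfloor$. It gives $x_1,\dots,x_L\in Y$ with $L\le2^mn$, $\norm{x_i}<2^{2m+n}$ and $\sum_ix_i=Lb+\nu p$. Rescale each $x_i$ to $x_i'$ by~\eqref{eq:scale}. As $t\le m$, we have $\norm{x_i'}<2^{2m+n+J}$. Hence $x_i'\in X$ by~\eqref{eq:in} and~\eqref{eq:J}. The sum $s=\sum_ix_i'$ lies in $X^*$, and
\[
\norm{s-\mu p}\le2^J\bigl(L2^t+L\norm b+\norm p\bigr)\le3\cdot8^m\,2^{J_0+t!}\,n^{e+1}.
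\]
This is (F2) for $X$, with exponent $e+1$ and a computable constant.

\medskip\noindent\emph{The boundary.} For $j\le r$, $\ell\in\LL_j$ and $0\le N<M\ell(g_j)$, define $X_{j,\ell,N}\subseteq X$ by replacing the condition $\pi_j(x)\in S_j^*$ with
\[
\exists y,s_1,\dots,s_N.\ \ \pi_j(x)=y+\sum_{i=1}^Ns_i\ \land\ \bigwedge_{i=1}^Ns_i\in S_j\ \land\ y\in(S_j\cap\ker\ell)^* .
\]
If $x\in X\setminus Y$, then $\pi_j(x)\in S_j^*\setminus(Mg_j+\Gamma_j)$ for some $j$. By Lemma~\ref{lem:sat}(b), these finitely many sets therefore cover $X\setminus Y$.

Expand each condition $s_i\in S_j$ by the formula for $S_j$. This makes $X_{j,\ell,N}$ a finite union of projections of systems. In their ranks, $(k_j,\dim S_j)$ is replaced by $(k_j,\dim(S_j\cap\ker\ell))$ and by pairs whose first component is less than $k_j$. These ranks are smaller, so recursion gives a frame of each $X_{j,\ell,N}$. The union of these frames with the data found for the interior is a frame of $X$.
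\end{proof}

\subsection{Hardness}\label{app:hard}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:nested}]
Fix a deterministic one-tape machine that runs in $k$-fold exponential space. Given an input, choose $n$ polynomial in its length so that $W=W_k$ exceeds both the input length and the space used by at least three.

Write the configurations one after another, each as a separator followed by $W-1$ cells. The state is attached to the scanned cell, and a halting configuration repeats forever. The resulting word $w_0w_1\cdots$ is over a fixed alphabet. It is determined by $w_0\cdots w_W$ and by a fixed local rule $w_{i+W+1}=f(w_i,w_{i+1},w_{i+2})$.

We describe a finite prefix of this word by one variable $X_\theta$ for each symbol $\theta$, where bit $i$ of $X_\theta$ says that $w_i=\theta$. The constraints are as follows.
\begin{itemize}
\item $X_\theta\band X_{\theta'}=0$ for $\theta\ne\theta'$, and $1+\sum_\theta X_\theta$ is a power of two.
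\item $X_\theta\band(2^{W+1}-1)$ is the mask of $\theta$ in $w_0\cdots w_W$. This mask is an affine function of $2^W$ whose coefficients have polynomially many bits.
\item $\bigl(2^W(4X_\alpha\band2X_\beta\band X_\gamma)\bigr)\band2X_\theta=0$ whenever $\theta\ne f(\alpha,\beta,\gamma)$.
\item $X_\theta>0$ for some symbol $\theta$ that carries the accepting state.
\end{itemize}
They are satisfiable if and only if the machine accepts. By Lemma~\ref{lem:shift}, they form an $\AAs$ formula of depth $k$ and polynomial size. For $k=1$, Proposition~\ref{prop:arrays}(b) turns it into a formula of Definition~\ref{def:arrays} whose only nonlinear atom is $z=x\band y$.
\end{proof}

\end{document}
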